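# BUNDLE-BASED DECOMPOSITION: AN ELEMENTARY PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that bundle-based decomposition is convergent for closed proper convex problems with linear equality constraints, provided that a Slater-type condition holds and the objective has bounded level sets on the feasible set. We give a short proof of this theorem under the same hypotheses. It uses only the convexity inequality, lower semicontinuity, and compactness. The main step bounds the primal and dual approximations by means of two points of one fixed polytope.

**Keywords:** Decomposition, bundle method, approximate saddle point, Slater condition, bounded level sets.

**AMS Subject classification:** 90C25, 90C30.

## 1. Introduction.

We consider the problem

$$
\text{minimize } \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n A_ix_i=a, \tag{1.1}
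$$

in which each $f_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, each $A_i:\mathbb R^{n_i}\to\mathbb R^m$ is linear, and $a\in\mathbb R^m$. Bundle-based decomposition (BBD) [6] applies the bundle algorithm of [3] to the dual of (1.1), and averages solutions of subproblems to obtain a primal point. Robinson [7, Theorem 4.1] showed that, under a Slater-type condition and a bounded-level-set condition, small enough stopping tolerances force the output to lie as close as desired to a pair of primal and dual solutions. Related results on primal recovery, for proximal bundle methods, appear in [1,2].

The proof in [7] develops a local boundedness criterion for multifunctions, and extends the Brezis–Haraux theorem on the range of a sum of monotone operators to $\epsilon$-subdifferentials. It then translates the resulting interiority conditions by means of relative interiors and recession functions. Here we replace all of this by one direct estimate, Proposition 3.1. We invoke no duality or separation theorem, no subdifferential calculus, and no recession theory, and we do not need to know beforehand that solutions exist. Our subject is the convergence theorem only; we do not reprove the auxiliary results on multifunctions in [7].

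The individual devices have precedents. The plan of combining boundedness with closedness is Robinson's, and our Proposition 2.1 is a Lagrangian form of his Proposition 2.1. Bounding multipliers by evaluating the Lagrangian at a Slater point is classical; see Nedić and Ozdaglar [4], and the work of Uzawa to which the idea goes back. Restoring feasibility by a convex combination is familiar from error bounds for convex systems [5]. Here it takes the place of the usual recession argument for level sets [8, Section 8]. What we contribute is the observation that these devices, applied to a single polytope, give the whole theorem.

Section 2 reduces the stopping test to two inequalities. Section 3 shows that, under Robinson's hypotheses, these inequalities have a bounded solution set when the tolerance is small. Section 4 deduces the theorem.

## 2. The BBD method and approximate saddle points.

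Write $x=(x_1,\dots,x_n)\in\mathbb R^N$, $f(x)=\sum_i f_i(x_i)$ and $Ax=\sum_i A_ix_i$. Then $f$ is convex, proper and lower semicontinuous. All norms are Euclidean. The Lagrangian and the dual objective of (1.1) are

$$
L(x,p):=f(x)+\langle p,a-Ax\rangle,\qquad g(p):=\inf_x L(x,p).
$$

By the definition of the conjugate, $g(p)=\langle p,a\rangle-\sum_i f_i^*(A_i^*p)$, which is the form used in [7].

Given tolerances $\delta$ and $\epsilon$, the method stops with points $p_1,\dots,p_k\in\mathbb R^m$ and $x^1,\dots,x^k\in\mathbb R^N$, and with weights $\lambda_j\ge0$ summing to 1, such that

$$
x^j \text{ minimizes } L(\cdot,p_j),\qquad j=1,\dots,k, \tag{2.1}
$$

and

$$
\Big\|\sum_{j=1}^k\lambda_jd_j\Big\|\le\delta,\qquad \sum_{j=1}^k\lambda_j\epsilon_j\le\epsilon, \tag{2.2}
$$

where

$$
d_j:=a-Ax^j,\qquad \epsilon_j:=g(p_j)-g(p_k)-\langle p_j-p_k,d_j\rangle .
$$

Its output is

$$
\hat x:=\sum_{j=1}^k\lambda_jx^j,\qquad \hat p:=p_k. \tag{2.3}
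$$

These are conditions (2.5)–(2.10) of [7]. We have omitted only the statement that $d_j$ is a supergradient of $g$ at $p_j$, which follows from (2.1) and will not be needed.

For $t\ge0$ let $S(t)$ be the set of pairs $(x,p)$ satisfying

$$
\|Ax-a\|\le t,\qquad L(x,p)\le g(p)+t. \tag{2.4}
$$

This is a version of the $\epsilon$-optimality conditions of [9]. By the definition of $g$, the second inequality says that

$$
f(x)+\langle p,Ay-Ax\rangle\le f(y)+t\quad\text{for every } y\in\operatorname{dom}f. \tag{2.5}
$$

For each $y$ the left side of (2.5) is lower semicontinuous in $(x,p)$, so $S(t)$ is closed. The sets $S(t)$ shrink as $t$ decreases, and $\bigcap_{t>0}S(t)=S(0)$.

**PROPOSITION 2.1.** *If (2.1)–(2.3) hold and $\max\{\delta,\epsilon\}\le t$, then $(\hat x,\hat p)\in S(t)$.*

PROOF: By (2.1), $g(p_j)=f(x^j)+\langle p_j,d_j\rangle$, and this number is finite because $f$ is proper. Substitution in the definition of $\epsilon_j$ gives $\epsilon_j=L(x^j,\hat p)-g(\hat p)$. Hence, by convexity and (2.2),

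$$
L(\hat x,\hat p)\le\sum_j\lambda_jL(x^j,\hat p)=g(\hat p)+\sum_j\lambda_j\epsilon_j\le g(\hat p)+t .
$$

Also $a-A\hat x=\sum_j\lambda_jd_j$, whose norm is at most $t$. ■

## 3. Boundedness of the approximate saddle points.

The hypotheses of [7, Theorem 4.1] are the following.

**(i)** The set $A(\operatorname{dom}f)$ contains a neighborhood of $a$.

**(ii)** The set $\{x\mid Ax=a,\ f(x)\le\gamma\}$ is bounded for every real $\gamma$.

We use (i) twice: first to perturb $Ax$ in the direction of $p$, and then to reflect $Ax$ through $a$. The reflection brings us back to the feasible set, where (ii) applies.

**PROPOSITION 3.1.** *If (i) and (ii) hold, then $S(r)$ is bounded for some $r>0$.*

PROOF: By (i), for some $r>0$ the cube $a+[-2r,2r]^m$ lies in $A(\operatorname{dom}f)$. Choose a preimage in $\operatorname{dom}f$ of each vertex. Let $P$ be the convex hull of these finitely many points, and let $c$ be the largest value of $f$ among them. Then $P$ is compact, $f\le c$ on $P$ by convexity, and $A(P)$ is the whole cube. By (ii) and lower semicontinuity, the set

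$$
K:=\{w\mid Aw=a,\ f(w)\le c+r\}
$$

is compact. Therefore $2K-P$ is compact, and on it the lower semicontinuous proper function $f$ has a real lower bound $b$.

Now let $(x,p)\in S(r)$, and take a unit vector $u$ with $\langle p,u\rangle=\|p\|$. Since $\|Ax-a\|\le r$, both $Ax+ru$ and $2a-Ax$ lie in the cube. Thus there are $y,z\in P$ with

$$
Ay=Ax+ru,\qquad Az=2a-Ax .
$$

Using $y$ in (2.5), we obtain

$$
f(x)+r\|p\|\le c+r. \tag{3.1}
$$

In particular $f(x)\le c+r$. As $f(z)\le c$, the midpoint $w=(x+z)/2$ satisfies $f(w)\le c+r$; it also satisfies $Aw=a$. Hence $w\in K$, and $x=2w-z$ belongs to the bounded set $2K-P$. It follows that $f(x)\ge b$, and then (3.1) gives $\|p\|\le(c+r-b)/r$. ■

## 4. Application: Robinson's convergence theorem.

It remains only to let the tolerance decrease to zero.

**THEOREM 4.1** (Robinson [7]). *In problem (1.1) let the $f_i$ be closed proper convex functions and the $A_i$ linear maps, and suppose that (i) and (ii) hold. Then for every $\eta>0$ there is a $t>0$ with the following property. Whenever $\max\{\delta,\epsilon\}\le t$ and $(\hat x,\hat p)$ arises from (2.1)–(2.3), there are a solution $\bar x$ of (1.1) and a maximizer $\bar p$ of $g$ such that*

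$$
\|\hat x_i-\bar x_i\|<\eta\quad(i=1,\dots,n),\qquad \|\hat p-\bar p\|<\eta .
$$

PROOF: Let $U$ be the union of the open balls of radius $\eta$ in $\mathbb R^{N+m}$ centered at points of $S(0)$, and take $r$ from Proposition 3.1. The sets $S(t)\setminus U$, for $0<t\le r$, are compact and nested. Their intersection is $S(0)\setminus U$, which is empty, so one of them is empty. That is, $S(t)\subset U$ for some $t>0$.

If $\max\{\delta,\epsilon\}\le t$, then $(\hat x,\hat p)\in S(t)$ by Proposition 2.1. Therefore $(\hat x,\hat p)$ is at distance less than $\eta$ from some $(\bar x,\bar p)\in S(0)$, and this gives the stated inequalities.

Finally, (2.4) with $t=0$ gives $A\bar x=a$ and $f(\bar x)=L(\bar x,\bar p)\le g(\bar p)$. So for every $q\in\mathbb R^m$ and every $y$ with $Ay=a$,

$$
g(q)\le L(\bar x,q)=f(\bar x)\le g(\bar p)\le L(y,\bar p)=f(y).
$$

Thus $\bar p$ maximizes $g$ and $\bar x$ solves (1.1). ■
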